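# An algorithmic characterization of unique solvability for variational inequalities on convex semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ben Gharbia and Gilbert characterized the **P**-matrices, among the nondegenerate ones, by the absence of 2-cycles of the Newton-min algorithm. We extend their theorem to variational inequalities defined by a $C^1$ map on a closed convex semialgebraic set. The algorithm is the semismooth Newton method on the normal map, whose matrices are assumed to have uniformly bounded inverses. The problem is uniquely solvable for every constant term if and only if 2-cycles do not accumulate at a simple kink of the projector. In particular, the absence of 2-cycles forces unique solvability. For linear maps on a polyhedron or a closed convex cone, the converse holds for every nondegenerate matrix if and only if the set is an orthant.

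**Key-words:** Variational inequality, conic complementarity problem, semismooth Newton method, Newton-min algorithm, normal map, **P**-matrix.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of $\mathbb R^n$, $f:\mathbb R^n\to\mathbb R^n$ a $C^1$ map, and $q\in\mathbb R^n$. The associated *variational inequality* asks for a point $x$ such that

$$\mathrm{VI}(C,f,q):\qquad x\in C\quad\text{and}\quad (f(x)+q)^{\mathsf T}(y-x)\geqslant0\quad\text{for all }y\in C.$$

We write $M$ instead of $f$ when $f(x)=Mx$. The choice $C=\mathbb R^n_+$ then gives the linear complementarity problem. Boxes, polyhedra, second-order cones, and the cone of positive semidefinite matrices give its usual extensions. All these sets are *semialgebraic*: they are finite unions of sets defined by finitely many polynomial equations and inequalities. The pair $(C,f)$ is called *uniquely solvable* if $\mathrm{VI}(C,f,q)$ has exactly one solution for every $q$.

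The pair $(\mathbb R^n_+,M)$ is uniquely solvable exactly when $M$ is a **P**-matrix, that is, has positive principal minors [17; 1958]. Ben Gharbia and Gilbert found an algorithmic form of this property ([4; 2013, theorem 4.2], with adjustments in [5; 2019]). If no principal minor of $M$ vanishes, then $M$ is a **P**-matrix if and only if the Newton-min algorithm has no 2-cycle for any $q$. Moreover, it suffices to exclude the 2-cycles in which a single index changes status.

This paper determines what becomes of that theorem on other sets and for nonlinear maps, under the nondegeneracy assumption of section 2.

- For every closed convex semialgebraic set and every nondegenerate $C^1$ map, unique solvability is equivalent to the absence of the 2-cycles that generalize the single-index ones (theorem 4.4). Hence the implication "no 2-cycle $\Rightarrow$ unique solvability", which was the new one in [4], holds in this generality.
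- Among polyhedra and closed convex cones, the reverse implication holds for all nondegenerate matrices only on orthants. On any other such set, it fails for some symmetric positive definite matrix (theorem 5.1).

The theorem of [4] is the case $C=\mathbb R^n_+$, $f=M$ of these two results.

The algorithm has been studied on the second-order cone in [3; 2017], where an oscillation between two points is exhibited, and on general cones in [2; 2024]. The absence of 2-cycles on $\mathbb R^n_+$ for symmetric positive definite data also appears in [1; 2022]. We know of no earlier characterization of unique solvability by 2-cycles on these more general sets.

Our proof goes through a determinant criterion (proposition 4.3), which has a longer history. It is Robinson's theorem for linear maps on polyhedra [14; 1992], and a nonlinear version on $\mathbb R^n_+$ is due to Megiddo and Kojima [11; 1977]. Its central step, the case of a cone, can also be deduced from the index theorem of Ma and Sun [10; 2025, theorem 3.4]. We give a different proof and claim no priority for that step.

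## 2 The Newton-min algorithm on a convex set

We denote by $\Pi=\Pi_C$ the Euclidean projector on $C$, and by $N_C(x)$ and $T_C(x)$ the normal and tangent cones. We set $t^+:=\max(0,t)$. The projector is nonexpansive and is the gradient of a convex function. It is therefore differentiable almost everywhere, with symmetric Jacobians whose eigenvalues lie in $[0,1]$. The set of limits of these Jacobians along sequences converging to $z$ is denoted by $\partial_B\Pi(z)$.

The *normal map* of $(C,f)$ is

$$F(z):=f(\Pi(z))+z-\Pi(z).$$

The relations $x=\Pi(z)$ and $z=x-f(x)-q$ put the solutions of $\mathrm{VI}(C,f,q)$ in bijection with those of $F(z)+q=0$ [7]. Thus $(C,f)$ is uniquely solvable if and only if $F$ is bijective.

The *Newton matrices* at $z$ are the elements of

$$\mathcal A(z):=\{f'(\Pi(z))P+I-P:\ P\in\partial_B\Pi(z)\}.$$

At the iterate $z$, the algorithm selects any $A\in\mathcal A(z)$ and computes the next iterate $z_+$ from

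$$F(z)+q+A(z_+-z)=0.\tag{2.1}$$

We say that $f$ is *nondegenerate on $C$* if all the Newton matrices are nonsingular and

$$\kappa:=\sup\{\|A^{-1}\|:\ z\in\mathbb R^n,\ A\in\mathcal A(z)\}<\infty.\tag{2.2}$$

If $f$ is linear and $C$ is a polyhedron or a cone, the Newton matrices form a compact set, so (2.2) follows from their nonsingularity. For $(\mathbb R^n_+,M)$, their determinants are the principal minors of $M$, and one recovers the assumption of [4].

When $f=M$, iteration (2.1) is the Newton-min algorithm written in the variable $z=x-Mx-q$. Indeed, the Newton step for the equation $x-\Pi(x-Mx-q)=0$, which reads $\min(x,Mx+q)=0$ on $\mathbb R^n_+$, is

$$x_+=\Pi(z)+P(z_+-z),\qquad\text{where } z_+=x_+-Mx_+-q.\tag{2.3}$$

Multiplying the first identity by $I-M$ gives (2.1). Conversely, if (2.1) holds and $x_+$ is defined by the first identity, then the second one holds.

A *2-cycle* is a pair of points $a\neq b$, each of which is a possible successor of the other for the same $q$. By (2.3), the 2-cycles in $x$ and in $z$ correspond to each other in the linear case. Write (2.1) at $a$ and at $b$, and eliminate $q$. One finds that two distinct points form a 2-cycle for some $q$ if and only if

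$$(A_a+A_b)(b-a)=F(b)-F(a)\quad\text{for some }A_a\in\mathcal A(a),\ A_b\in\mathcal A(b).\tag{2.4}$$

## 3 A local characterization of the absence of 2-cycle

We call $\bar z$ a *simple point* if there is a $C^1$ function $h$ defined near $\bar z$, with $h(\bar z)=0$ and $\nabla h(\bar z)\ne0$, such that

- $\Pi$ is $C^1$ on $\{h\neq0\}$,
- $\Pi'(z)$ has a limit $P_+$ (resp. $P_-$) when $z\to\bar z$ with $h(z)>0$ (resp. $h(z)<0$).

The two limits may coincide; otherwise $\bar z$ is a *simple kink*. The corresponding elements of $\mathcal A(\bar z)$ are denoted by $A_+$ and $A_-$. On $\mathbb R^n_+$, the simple points are those with at most one zero component, and a 2-cycle close to such a point changes the status of a single index.

> **Lemma 3.1 (most points are simple)** *If $C$ is semialgebraic, there is a closed set $Z$ of measure zero such that $\mathbb R^n\setminus Z$ is connected and consists of simple points.*

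PROOF. We use $C^1$ cell decomposition and the dimension theory of semialgebraic sets [6; chapters 4 and 7]. Partition $\mathbb R^n$ into finitely many $C^1$ cells, on each of which the semialgebraic map $\Pi$ is $C^1$. Let $\Omega$ be the union of the open cells and $S:=\mathbb R^n\setminus\Omega$. The points of $\Omega$ are simple. Outside a semialgebraic set $Z_0$ of dimension at most $n-2$, the set $S$ is locally a $C^1$ hypersurface.

The set $\Gamma:=\{(z,\Pi'(z)):z\in\Omega\}$ has dimension $n$, so $\overline\Gamma\setminus\Gamma$ has dimension at most $n-1$. Hence the points of $S$ above which $\overline\Gamma$ has an infinite fiber form a semialgebraic set $Z_1$ of dimension at most $n-2$. The closure $Z$ of $Z_0\cup Z_1$ also has dimension at most $n-2$. It therefore has measure zero and does not disconnect $\mathbb R^n$.

Let $\bar z\in S\setminus Z$, and let $h=0$ be a local equation of $S$. Choose neighborhoods $U_k$ decreasing to $\bar z$ such that $U_k\cap\{h>0\}$ is connected. The cluster values of $\Pi'$ at $\bar z$ from that side form the intersection of the closures of the sets $\Pi'(U_k\cap\{h>0\})$. This is a decreasing intersection of compact connected sets, so it is connected. It is also finite, hence a singleton. The same argument applies on the other side. □

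The next proposition decides whether 2-cycles accumulate at a simple point. Its last assertion is a counterpart of [4; proposition 4.4]. Since $F$ is no longer piecewise linear, the cycle is obtained from a fixed point theorem.

> **Proposition 3.2 (2-cycles near a simple point)** *Suppose that $f$ is nondegenerate on $C$ and that $\bar z$ is a simple point. Then the following conditions are equivalent:*
>
> *(i) $\det A_-\det A_+>0$,*
>
> *(ii) some neighborhood of $\bar z$ contains no 2-cycle, for any $q$.*
>
> *If they fail, every neighborhood of $\bar z$ contains two disjoint closed balls, near which $\Pi$ is $C^1$, with the following property. For all $q$ in a nonempty open set, the iteration maps each ball into the other and has a 2-cycle with one point in each.*

PROOF. 1) *Preliminaries.* Set $\nu:=\nabla h(\bar z)$. The matrices $A_+$ and $A_-$ agree on $\nu^\perp$ (Hadamard's jump condition). To see this, take $C^1$ coordinates in which $h$ is linear. For $\tau\in\nu^\perp$, approach the segment $[\bar z,\bar z+t\tau]$ by parallel segments from either side. This gives $F(\bar z+t\tau)-F(\bar z)=tA_\pm\tau+o(t)$ for both signs. Therefore

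$$A_+=A_-+u\nu^{\mathsf T}\quad\text{for some }u\in\mathbb R^n.$$

The map $F-u\,h^+$ is Lipschitz near $\bar z$. Off the null set $\{h=0\}$, its Jacobian tends to $A_-$ at $\bar z$. Consequently, when $a,b\to\bar z$,

$$F(b)-F(a)=A_-(b-a)+\big(h(b)^+-h(a)^+\big)u+o(\|b-a\|).\tag{3.1}$$

When $z\to\bar z$, every $A\in\mathcal A(z)$ has the form

$$A=A_-+s\,u\nu^{\mathsf T}+o(1),\qquad\text{where } (s=1\text{ and }h(z)\geqslant0)\ \text{ or }\ (s=0\text{ and }h(z)\leqslant0).\tag{3.2}$$

This is clear if $h(z)\ne0$. For a true Jacobian at a point where $h(z)=0$, it follows with $s=0$ by applying (3.1) along the directions that enter $\{h<0\}$. The remaining case follows by taking limits.

2) *$(i)\Rightarrow(ii)$.* Let $\{a,b\}$ be a 2-cycle close to $\bar z$ and $d:=b-a$. Let $s_a$ and $s_b$ be given by (3.2) for the matrices in (2.4). By the convexity of $t\mapsto t^+$,

$$h(b)^+-h(a)^+=\theta\,(h(b)-h(a))$$

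for some $\theta$ between $s_a$ and $s_b$. Now (2.4), (3.1), and (3.2) give

$$(A_-+\sigma u\nu^{\mathsf T})\,d=o(\|d\|),\qquad \sigma:=s_a+s_b-\theta\in[0,1].$$

The determinant of $A_-+\sigma u\nu^{\mathsf T}$ is affine in $\sigma$, so by $(i)$ it does not vanish on $[0,1]$. These matrices therefore have uniformly bounded inverses. This forces $d=0$ when $a$ and $b$ are close enough to $\bar z$, a contradiction.

3) *Construction of a cycle when $(i)$ fails.* In this case

$$\rho:=\frac{\det A_+}{\det A_-}=1+\nu^{\mathsf T}A_-^{-1}u<0\qquad\text{and}\qquad \nu^{\mathsf T}A_-^{-1}A_+=\rho\,\nu^{\mathsf T}.$$

Set $w:=A_-\nu$, $w_+:=A_-^{-1}w=\nu$, and $w_-:=A_+^{-1}w$. Then $\nu^{\mathsf T}w_+>0$ and $\nu^{\mathsf T}w_-=\|\nu\|^2/\rho<0$. Choose closed balls $B_\pm$ centered at $w_\pm$ and contained in the half-spaces $\{v:\pm\nu^{\mathsf T}v>0\}$.

For small $r>0$, the ball $\bar z+rB_\pm$ lies in $\{\pm h>0\}$. Uniformly in $v\in B_\pm$,

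$$F(\bar z+rv)=F(\bar z)+rA_\pm v+o(r),\qquad F'(\bar z+rv)=A_\pm+o(1).$$

Take $q:=-F(\bar z)-rw$. The successor of $\bar z+rv$ is then

$$\bar z+rv-rA_\pm^{-1}(A_\pm v-w)+o(r)=\bar z+rw_\mp+o(r).$$

For small $r$, the iteration thus maps each ball $\bar z+rB_\pm$ continuously into the interior of the other. This remains true for nearby vectors $q$. By Brouwer's theorem, the square of the iteration has a fixed point in $\bar z+rB_+$, which yields the 2-cycle. □

## 4 A characterization of unique solvability

Proposition 3.2 only gives information on the signs of determinants. We use the Brouwer degree to turn it into bijectivity.

Call a locally Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ *oriented* if there are $\delta>0$ and $\varepsilon\in\{-1,1\}$ such that $\varepsilon\det G'\geqslant\delta$ almost everywhere. Up to a reflection, such a map is quasiregular on every ball. The following results therefore apply [12, 13]; they are elementary if $n=1$.

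> **Lemma 4.1 (Reshetnyak)**
>
> *1) The fibers of an oriented map $G$ are discrete, and its local topological index satisfies $\varepsilon\operatorname{ind}(G,z)\geqslant1$ at every point $z$.*
>
> *2) If maps $G_k$ are equi-Lipschitz on bounded sets and converge locally uniformly to $G$, then $\det G_k'\to\det G'$ as distributions. In particular, if the $G_k$ are oriented with the same $\delta$ and $\varepsilon$, so is $G$.*

We set $\mu(G,z):=|\operatorname{ind}(G,z)|$. For an oriented map,

$$\mu(G,z)=1\quad\Longrightarrow\quad G\text{ is a local homeomorphism at }z\text{ and }\mu(G,\cdot)=1\text{ near }z.\tag{4.1}$$

Indeed, on a small ball around $z$, the degree of $G$ at any value close to $G(z)$ equals $\varepsilon$. This degree is the sum of the indices of the preimages, so there is exactly one preimage, with index $\varepsilon$. Invariance of domain completes the argument.

> **Lemma 4.2 (rescaling)** *Let $G$ be oriented and $z\in\mathbb R^n$.*
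>
> *1) There is a $c>0$ such that $\|G(y)-G(z)\|\geqslant c\|y-z\|$ for $y$ near $z$.*
>
> *2) If $G$ is injective near $z$, there is a $c>0$ such that $\|G(y)-G(y')\|\geqslant c\|y-y'\|$ for $y,y'$ near $z$.*
>
> *3) If $(G(z+r\,\cdot)-G(z))/r$ converges pointwise to $G_0$ as $r\downarrow0$, then $G_0$ is oriented and $\mu(G,z)=\mu(G_0,0)$.*

PROOF. Suppose that point 1 or point 2 fails. Then there are $y_k,z_k\to z$ with $r_k:=\|y_k-z_k\|>0$ and $G(y_k)-G(z_k)=o(r_k)$, where $z_k=z$ in the case of point 1.

Along a subsequence, $(y_k-z_k)/r_k$ tends to a unit vector $e$, and the maps $G_k:=(G(z_k+r_k\,\cdot)-G(z_k))/r_k$ converge locally uniformly to a map $G_\infty$ with $G_\infty(e)=0$. By lemma 4.1, $G_\infty$ is oriented and has nonzero degree at $0$ on a small ball $U\not\ni0$ around $e$. For large $k$, the map $G_k$ then has a zero $v_k\in U$. The distinct points $z_k$ and $z_k+r_kv_k$ have the same image and tend to $z$. This contradicts the discreteness of the fibers in the first case, and injectivity in the second.

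In point 3, the convergence is locally uniform, so $G_0$ is oriented. Point 1 gives $\|G_0(v)\|\geqslant c\|v\|$. The rescaled maps therefore have the same degree at $0$ on the unit ball as $G_0$ when $r$ is small. □

The next criterion holds for any closed convex set. The covering argument in its second step is classical for piecewise affine maps [9].

> **Proposition 4.3 (determinant criterion)** *Suppose that $f$ is nondegenerate on $C$ and that $\det F'$ has the same sign almost everywhere. Then $F$ is a homeomorphism onto $\mathbb R^n$ and $F^{-1}$ is $\kappa$-Lipschitz.*

PROOF. Since $|\det F'|\geqslant\kappa^{-n}$ almost everywhere, $F$ is oriented. Steps 1 and 2 concern arbitrary oriented normal maps.

1) *The index is constant along normal rays.* Let $x\in C$, $y\in N_C(x)$, and $z:=x+y$. For $t>0$, set $\Phi_t:=\Pi+t(I-\Pi)$. Since $\Pi\circ\Phi_t=\Pi$, the map $\Phi_t$ is a bi-Lipschitz homeomorphism with inverse $\Phi_{1/t}$. Moreover, $\Phi_t(z)=x+ty$ and

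$$F_t:=F\circ\Phi_t=f\circ\Pi+t(I-\Pi).$$

Hence $\mu(F,x+ty)=\mu(F_t,z)$.

Fix $t$. By lemma 4.2, $\|F_t(z')-F_t(z)\|\geqslant c\|z'-z\|$ on some ball around $z$, for some $c>0$. The difference $F_s-F_t$ is $|s-t|$-Lipschitz. For $|s-t|<c$, the map $F_s-F_s(z)$ therefore vanishes only at $z$ on this ball. By homotopy invariance, $\mu(F_t,z)$ is locally constant in $t$. Thus

$$\mu(F,x+ty)\ \text{ does not depend on }t>0.\tag{4.2}$$

Now recall that $(\Pi_C(x+rv)-x)/r\to\Pi_{T_C(x)}(v)$ as $r\downarrow0$ [19]. The rescalings of $F$ at $x$ thus converge to the normal map of $(T_C(x),f'(x))$, which is oriented by lemma 4.2. If that map is a homeomorphism, then $\mu(F,x)=1$. Using (4.1) for small $t$, and then (4.2), we obtain

$$\text{the normal map of }(T_C(x),f'(x))\text{ is a homeomorphism}\quad\Longrightarrow\quad\mu(F,x+y)=1.\tag{4.3}$$

2) *The case of a cone.* We show that an oriented normal map $F$ of a pair $(K,M)$, where $K$ is a closed convex cone, is a homeomorphism. Let $L:=K\cap(-K)$ and $E:=L+K^\perp$. We argue by induction on

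$$m(K):=\dim K-\dim L=\operatorname{codim}E.$$

If $m(K)\leqslant2$, then $K$ is polyhedral. Robinson's theorem [14] applies: the normal map of a matrix on a polyhedron is a homeomorphism if and only if the determinants of its affine pieces have the same nonzero sign.

Let $m(K)\geqslant3$ and $z\notin E$. Write $z=x+y$, where $x=\Pi_K(z)$ and $y$ lies in the polar cone $K^\circ$. At least one of the following two cases occurs.

- If $x\notin L$, then $T_K(x)$ has the same span as $K$ and contains the subspace $L+\mathbb Rx$. Thus $m(T_K(x))<m(K)$, and $\mu(F,z)=1$ by the induction assumption and (4.3).
- If $y\notin K^\perp$, then $m(K\cap y^\perp)<m(K)$. We have $\Pi_K=I-\Pi_{K^\circ}$, and the polar of $T_{K^\circ}(y)$ is $K\cap y^\perp$. The rescalings of $F$ at $y$ therefore converge to the normal map of $(K\cap y^\perp,M)$. By lemma 4.2 and the induction assumption, $\mu(F,y)=1$. For large $t$, (4.1) gives $\mu(F,x/t+y)=1$. The positive homogeneity of $F$ and (4.2) then give $\mu(F,z)=1$.

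Hence $F$ is a local homeomorphism outside $E$.

Since $F$ is positively homogeneous with discrete fibers, $F^{-1}(0)=\{0\}$ and $F$ is proper. Furthermore, $F$ is linear on $E$, and $F(z+e)=F(z)+F(e)$ for $e\in E$. It follows that $F$ is injective on $E$ and that $F^{-1}(F(E))=E$.

The restriction $F:\mathbb R^n\setminus E\to\mathbb R^n\setminus F(E)$ is thus a proper local homeomorphism, hence a covering. Both spaces are connected and simply connected, because $m(K)\geqslant3$. The covering is therefore bijective. So $F$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism.

3) *The general case.* By step 2 and (4.3), $\mu(F,\cdot)=1$ everywhere, so $F$ is a local homeomorphism. By lemma 4.2, its local inverses are Lipschitz on small balls. Since $F$ maps null sets to null sets, the Jacobian of a local inverse is almost everywhere the inverse of a Newton matrix. The local inverses are therefore $\kappa$-Lipschitz on these balls.

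By the Hadamard–Lévy theorem in John's form [8], a local homeomorphism $F:\mathbb R^n\to\mathbb R^n$ that satisfies

$$\liminf_{y\to z}\frac{\|F(y)-F(z)\|}{\|y-z\|}\geqslant\frac1\kappa\quad\text{for all }z$$

is a homeomorphism onto $\mathbb R^n$. Its inverse is locally $\kappa$-Lipschitz, hence globally so. □

We can now state the main result.

> **Theorem 4.4 (a characterization of unique solvability)** *Suppose that $C$ is a nonempty closed convex semialgebraic set and that the $C^1$ map $f$ is nondegenerate on $C$. Then the following conditions are equivalent:*
>
> *(i) $\mathrm{VI}(C,f,q)$ has exactly one solution for every $q$,*
>
> *(ii) every simple point has a neighborhood that contains no 2-cycle of algorithm (2.1), for any $q$,*
>
> *(iii) the determinants of all the Newton matrices have the same sign.*
>
> *In particular, $(i)$ holds if the algorithm has no 2-cycle for any $q$. Under these conditions, the solution is a $\kappa$-Lipschitz function of $q$.*

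PROOF. $[(i)\Rightarrow(iii)]$ The map $F$ is a continuous bijection of $\mathbb R^n$. It is therefore a homeomorphism, and its index is a constant $\varepsilon\in\{-1,1\}$. Where $\Pi$ is differentiable, $F'(z)$ is nonsingular and this index is the sign of $\det F'(z)$. Every Newton matrix is a nonsingular limit of such Jacobians, so its determinant has sign $\varepsilon$.

$[(iii)\Rightarrow(ii)]$ This follows from proposition 3.2.

$[(ii)\Rightarrow(i)]$ Let $Z$ be given by lemma 3.1. By proposition 3.2, $\det A_-\det A_+>0$ at each point of $\mathbb R^n\setminus Z$. Each such point thus has a neighborhood on which $\det F'$ has one sign almost everywhere. This sign is locally constant on the connected set $\mathbb R^n\setminus Z$, hence constant. Since $Z$ has measure zero, proposition 4.3 applies. It gives $(i)$ and the Lipschitz bound on the solution $\Pi(F^{-1}(-q))$. □

The last assertion of proposition 3.2 gives the following extension of the inclusion $\mathbf{NM}\subseteq\mathbf P$ of [4; corollary 4.3]. It does not depend on the rule that selects the Newton matrix.

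> **Corollary 4.5 (convergence implies unique solvability)** *Under the assumptions of theorem 4.4, suppose that $(C,f)$ is not uniquely solvable. Then the algorithm has a 2-cycle for all $q$ in a nonempty open set, and it fails to converge for all pairs $(q,z^0)$ in a nonempty open set, $z^0$ being the initial point. Hence convergence for a dense set of pairs $(q,z^0)$ implies unique solvability.*

PROOF. Condition $(ii)$ of theorem 4.4 fails at some simple point. Take $q$ as in proposition 3.2 and $z^0$ in the interior of one of the two balls. The iterates then alternate between two disjoint compact sets. □

## 5 The special role of orthants

On $\mathbb R^n_+$, a **P**-matrix excludes all the 2-cycles, not only the local ones of theorem 4.4. We now ask which sets share this property. In this section $f=M$ is linear.

For points $a,b$ and matrices $P_a\in\partial_B\Pi(a)$, $P_b\in\partial_B\Pi(b)$, set

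$$d:=b-a\qquad\text{and}\qquad p:=(P_a+P_b)\,d-\big(\Pi(b)-\Pi(a)\big).$$

Since $F=I+(M-I)\Pi$, the cycle equation (2.4) becomes

$$d+(M-I)\,p=0.\tag{5.1}$$

By an *orthant*, we mean the image of $\mathbb R_+^k\times\mathbb R^l\times\{0\}^{n-k-l}$ under an isometry of $\mathbb R^n$.

> **Theorem 5.1 (a characterization of orthants)** *Suppose that $C$ is a nonempty convex polyhedron or a closed convex cone. Then the following conditions are equivalent:*
>
> *(i) $C$ is an orthant,*
>
> *(ii) if $M$ is nondegenerate on $C$ and $(C,M)$ is uniquely solvable, the algorithm has no 2-cycle for any $q$,*
>
> *(iii) if $M$ is symmetric positive definite, the algorithm has no 2-cycle for any $q$.*

PROOF. $[(i)\Rightarrow(ii)]$ After an isometric change of variables, $\Pi$ acts on each component as $t\mapsto t^+$, $t\mapsto t$, or $t\mapsto0$. The convexity argument in the proof of proposition 3.2 shows that $p=Dd$ for a diagonal matrix $D$. The entry $D_{ii}$ lies in $[0,1]$, equals $1$, or equals $0$, in the three respective cases.

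The determinant of $I+(M-I)D$ is affine in each $D_{ii}$. At the vertices of the box in which $D$ varies, it is the determinant of a Newton matrix, and theorem 4.4 shows that these have the same sign. It therefore never vanishes, and (5.1) forces $d=0$.

$[(ii)\Rightarrow(iii)]$ If $M$ is symmetric positive definite, $\mathrm{VI}(C,M,q)$ is the optimality condition of a strongly convex problem, so it has a unique solution. Let $P$ be symmetric with eigenvalues in $[0,1]$. If $(MP+I-P)v=0$, the scalar product with $Pv$ gives $Pv=0$, and then $v=0$. By compactness of the set of these $P$, the matrix $M$ is nondegenerate on $C$.

$[(iii)\Rightarrow(i)]$ 1) *An inequality.* We claim that, for all $a,b,P_a,P_b$,

$$\gamma:=p^{\mathsf T}(d-p)\geqslant0.\tag{5.2}$$

Otherwise $d\neq0$, and $w:=p-d$ satisfies $p^{\mathsf T}w>0$. The matrix

$$M:=\frac{ww^{\mathsf T}}{p^{\mathsf T}w}+I-\frac{pp^{\mathsf T}}{\|p\|^2}$$

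is then symmetric positive definite and satisfies $Mp=w$. This is (5.1), which contradicts $(iii)$.

The map $\Pi_C$ factors through the projector on the affine hull of $C$, so (5.2) also holds within this hull. We may thus assume that $C$ has a nonempty interior and that $C\neq\mathbb R^n$.

2) *Regular boundary points.* By Alexandrov's theorem ([18; section 2.6] and [15; corollary 13.42]), the boundary of $C$ has a dense subset of points $x$, called *regular*, with the following property. There is a unique outer unit normal $\nu$ at $x$, and $C$ coincides near $x$ with

$$\{x+\xi-\tau\nu:\ \xi\in\nu^\perp,\ \tau\geqslant g(\xi)\}.$$

Here $g$ is convex and, for some symmetric positive semidefinite operator $H$ on $\nu^\perp$,

$$g(\xi)=\tfrac12\xi^{\mathsf T}H\xi+o(\|\xi\|^2),\qquad v=H\xi+o(\|\xi\|)\ \text{ uniformly for }v\in\partial g(\xi).$$

Let $s>0$, and let $w$ be a small vector whose component in $\nu^\perp$ is $\zeta$. Write $\Pi(x+s\nu+w)=x+\xi-g(\xi)\nu$, where $\|\xi\|\leqslant\|w\|$. The residual of this projection is $\lambda(\nu+v)$, with $v\in\partial g(\xi)$ and $\lambda=s+O(\|w\|)$. Hence $\zeta=\xi+\lambda v=(I+sH)\xi+o(\|w\|)$. So $\Pi$ is differentiable at $x+s\nu$, with

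$$\Pi'(x+s\nu)=(I+sH)^{-1}\ \text{ on }\nu^\perp,\qquad\Pi'(x+s\nu)\,\nu=0.\tag{5.3}$$

Letting $s\downarrow0$, we get $I-\nu\nu^{\mathsf T}\in\partial_B\Pi(x)$.

3) *There holds $H=0$ at every regular point.* This is clear for a polyhedron. Let $C$ be a cone and suppose that $He=\eta e$, with $\eta>0$ and $\|e\|=1$. Choose $s>0$ such that $\theta:=1/(1+s\eta)>3/4$. Set $a:=x+s\nu$ and $P_a=P:=\Pi'(a)$. By homogeneity $Pa=x$, and hence $Px=x$.

Let $x'$ be a regular point with normal $\nu'$, and note that $\nu^{\mathsf T}x=\nu'^{\mathsf T}x'=0$. For $r>0$, take $b:=rx'$ and $P_b:=I-\nu'\nu'^{\mathsf T}$. Then

$$p=rPx'-P_ba,\qquad d-p=r(I-P)x'-(\nu'^{\mathsf T}a)\,\nu'.$$

Using $P_b\nu'=0$ and $(I-P)a=s\nu$, we obtain

$$\gamma=r\gamma_1+O(r^2),\qquad\gamma_1:=-2(\nu'^{\mathsf T}a)(\nu'^{\mathsf T}Px')-s\,\nu^{\mathsf T}x'.$$

By density, we can take $x'=x+\xi-g(\xi)\nu$ with $\xi=te+o(t)$ and $t\downarrow0$. Then $\nu'=(\nu+v)/\|\nu+v\|$ with $v=\eta te+o(t)$. Therefore $\nu'^{\mathsf T}a\to s$ and

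$$\nu^{\mathsf T}x'=-\tfrac12\eta t^2+o(t^2),\qquad\nu'^{\mathsf T}(x'-x)=\tfrac12\eta t^2+o(t^2),\qquad\nu'^{\mathsf T}P\xi=\theta\eta t^2+o(t^2).$$

Since $Px'=x+P\xi$ and $\nu'^{\mathsf T}x'=0$, we get $\nu'^{\mathsf T}Px'=(\theta-\tfrac12)\eta t^2+o(t^2)$. It follows that

$$\gamma_1=s\eta t^2\big(\tfrac32-2\theta\big)+o(t^2),$$

which is negative for small $t$. Taking $r$ small then contradicts (5.2).

4) *Distinct normals are orthogonal.* Let $x$ and $x'$ be regular points with normals $\nu\neq\nu'$. Set

$$c:=\nu^{\mathsf T}\nu'<1,\qquad\alpha:=\nu^{\mathsf T}(x-x'),\qquad\beta:=\nu'^{\mathsf T}(x'-x).$$

The numbers $\alpha$ and $\beta$ are nonnegative by convexity. They are nonzero because the normals at $x'$ and $x$ are unique.

For $s\geqslant0$, take $a:=x+s\nu$ and $b:=x'+s\nu'$. By (5.3) and step 3, we may take $P_a:=I-\nu\nu^{\mathsf T}$ and $P_b:=I-\nu'\nu'^{\mathsf T}$. Then $d-p=(sc-\alpha)\nu+(\beta-sc)\nu'$, and $\gamma=d^{\mathsf T}(d-p)-\|d-p\|^2$ is equal to

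$$s(\alpha+\beta-2sc)+2c\,(sc-\alpha)(sc-\beta).$$

Its value at $s=0$ is $2c\alpha\beta$, so $c\geqslant0$ by (5.2). Its coefficient of $s^2$ is $-2c(1-c^2)$, which must also be nonnegative. Hence $c=0$.

5) *Conclusion.* The normals at the regular points form an orthonormal family. The corresponding supporting half-spaces define an orthant $Q\supseteq C$. By density, the boundary of $C$ lies in that of $Q$. The interior of $Q$ is connected, meets $C$, and misses the boundary of $C$. It is therefore contained in $C$, so $C=Q$. □

The inequality $\gamma<0$ persists when $a$ and $b$ are replaced by suitable nearby points of differentiability of $\Pi$, with the true Jacobians. The 2-cycles found outside orthants are therefore not an effect of tie-breaking.

For bounded boxes, the absence of all the 2-cycles is still a **P**-matricity condition, but on another matrix. The Cayley transform that appears is the one used by Rump [16; 2003].

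> **Proposition 5.2 (box constraints)** *Suppose that no principal minor of $M$ vanishes. Then the following conditions are equivalent:*
>
> *(i) for every box $C=\prod_i[l_i,u_i]$ with $l_i<u_i$ and every $q$, the algorithm has no 2-cycle,*
>
> *(ii) $2I-M$ is nonsingular and $(2I-M)^{-1}M$ is a **P**-matrix.*

PROOF. On a box, $p_i=\sigma_id_i$ with $\sigma_i=s_a+s_b-\theta$. Here $s_a,s_b\in\{0,1\}$ are the slopes of the projector on $[l_i,u_i]$ selected at $a_i$ and $b_i$, and $\theta\in[0,1]$ is its secant slope. Since $\theta=1$ when $s_a=s_b=1$, we have $\sigma_i\in[-1,1]$.

Conversely, every pair $(d_i,\sigma_i)\in\mathbb R\times[-1,1]$ occurs. The case $d_i=0$ is trivial, and by symmetry we may assume $d_i>0$. Take $a_i=0$, $b_i=d_i$, and $s_a=0$. If $\sigma_i<0$, use the interval $[0,-\sigma_id_i]$ and $s_b=0$. If $\sigma_i\geqslant0$, use $[\sigma_id_i,2d_i]$ and $s_b=1$.

By (5.1), condition $(i)$ thus means that

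$$I+(M-I)(2D-I)=(2I-M)(I-D)+MD$$

is nonsingular for every diagonal $D$ with entries in $[0,1]$. For $D=0$, this requires $2I-M$ to be nonsingular. With $N:=(2I-M)^{-1}M$, the determinant of $I-D+ND$ is affine in each $D_{ii}$. Its values at the vertices are the principal minors of $N$, including $1$ at $D=0$. It never vanishes if and only if $N$ is a **P**-matrix. □

## 6 Discussion and perspectives

The implication "no 2-cycle $\Rightarrow$ bijectivity" depends on the structure of normal maps. It is false for general piecewise linear maps with nonsingular pieces, as the following example shows.

Identify $\mathbb R^2$ with $\mathbb C$. Set $\varphi:=\pi/7$ and

$$A:=\operatorname{diag}\Big(\frac{\cos3\varphi}{\cos\varphi},\ \frac{\sin3\varphi}{\sin\varphi}\Big).$$

On the sector $S_j:=\{z:|\arg z-2j\varphi|\leqslant\varphi\}$, $j\in\mathbb Z/7\mathbb Z$, define

$$G(z):=A_jz:=e^{6ij\varphi}A(e^{-2ij\varphi}z).$$

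This map sends each unit vector on the boundary of a sector to its cube. It is therefore continuous, and three-to-one away from $0$.

By symmetry and (2.4), a 2-cycle of Newton's method for $G+q=0$ would give distinct nonzero points $a\in S_0$ and $b\in S_l$, with $l\in\{1,2,3\}$, such that $A_0b=A_la$. Let $J_l\subseteq[3\varphi,\pi]$ be the interval of the arguments of $AS_l$. The argument of $A_0b$ lies in $J_l$ and that of $A_la$ lies in $6l\varphi-J_l$. Hence $3l\varphi\in J_l$ modulo $\pi$.

- For $l=3$, this fails because $9\varphi-\pi=2\varphi$.
- For $l=2$, it fails because $A_{22}>A_{11}>0$ implies $\max J_2<5\varphi$.
- For $l=1$, it forces $a$ and $b$ onto the ray $S_0\cap S_1$. There $A_0$ and $A_1$ agree, so $a=b$.

Thus $G$ has no 2-cycle for any $q$, although it is not injective.

The bound (2.2) cannot be dropped from theorem 4.4 either. For $C=\mathbb R$ and $f=\exp$, equation (2.4) has no solution with $a\ne b$, while $F$ is not surjective.

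Semialgebraicity is used only through lemma 3.1, so theorem 4.4 holds for every closed convex set that satisfies the conclusion of that lemma. We have not proved its implication $(ii)\Rightarrow(i)$ for arbitrary closed convex sets. Theorem 5.1 also leaves a case open. Step 3 of its proof uses the homogeneity of a cone, and we do not know whether a set that is neither a polyhedron nor a cone can be free of 2-cycles for all symmetric positive definite matrices.
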